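# Compressed Sensing of Approximately Sparse Signals: the Bayes-Optimal Error at a Nondegenerate Critical Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-Gaussian signals measured without noise by an i.i.d. Gaussian matrix, the first-order transition of the Bayes-optimal error ends at a critical variance of the small components. We determine the finite-size behavior at this endpoint, assuming that it is nondegenerate. We prove this assumption for all sufficiently small densities. For a signal of length $N$, the error of the exact posterior mean fluctuates on the scale $N^{-1/6}$. After rescaling it converges to the cube root of a Gaussian variable with explicit variance, which is the critical law of the random-field Curie–Weiss model. We obtain the scaling function in a window of width $N^{-1/2}$ in the measurement rate and $N^{-1/3}$ in the variance, on the side of the endpoint with no transition. We also compute the leading correction to the replica formula there, which has order $N^{1/3}$.

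## I. Introduction

Barbier, Krzakala, Mézard and Zdeborová [1] computed the phase diagram of compressed sensing for signals whose small components are not exactly zero. When these components have a small variance, the optimal error jumps at a critical measurement rate. As the variance grows, the jump shrinks and then disappears. The resulting endpoint separates the signals for which seeded matrices improve on message passing from those for which message passing is already optimal.

This description holds at infinite size. At the endpoint the limiting error has infinite slope as a function of the measurement rate, so small differences between instances are strongly amplified. The replica formula does not say how large these fluctuations are, or to which universality class the endpoint belongs. We answer both questions for the exact Bayes estimator.

### A. Definitions

The signal $x\in\mathbb R^N$ has i.i.d. components with law
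$$P=\rho\,\mathcal N(0,1)+(1-\rho)\,\mathcal N(0,\epsilon),\qquad 0<\rho,\epsilon<1 .$$
We observe $y=Fx$, where $F$ is an $M\times N$ matrix of independent standard Gaussians, and put $\alpha=M/N$. On $\mathbb R^N$ we use the normalized product $(u,v)=N^{-1}\sum_i u_iv_i$ and its norm $\|\cdot\|$. The Bayes estimator is $\hat x=\mathbb E[x\mid y,F]$, and its error on a given instance is $\mathcal E_N=\|x-\hat x\|^2$.

The associated scalar channel is $h(s)=sX+B_s$, with $X\sim P$ and $B$ a Brownian motion. Let $f(s,h)$ be its posterior mean and $I(s)$ its mutual information. Put
$$e(s)=X-f(s,h(s)),\qquad E(s)=\mathbb E\,e(s)^2 .$$
The derivative $f_h$ is the posterior variance, $I'=E/2$ and $E'=-\mathbb E f_h^2$ [2]. State evolution is the map $s\mapsto\alpha/E(s)$, so its fixed points solve $a(s)=\alpha$, where $a(s)=sE(s)$.

For fixed $\rho$, we call $(\epsilon_c,s_c)$ a **nondegenerate endpoint** if, at $\epsilon=\epsilon_c$,
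$$a'(s)>0\ \ (s\ne s_c),\qquad a'(s_c)=0,\qquad a_3:=a'''(s_c)/6>0. \tag{1}$$
We write $E_c=E(s_c)$ and $a_1=\partial_\epsilon a'(s_c)$, both evaluated at $\epsilon_c$. Identity (25) below shows that $a_1>0$, and that $a$ remains increasing for $\epsilon\ge\epsilon_c$.

The proof uses side information $Y_\gamma=\gamma x+W_\gamma$, where $W$ is an independent Brownian motion in $\mathbb R^N$. Let $\mathcal D(M,\gamma)$ be the minimum mean-squared error given $(y,F,Y_\gamma)$. With $\mathsf h$ denoting differential entropy, put
$$H(M,\gamma)=I(x;Y_\gamma)+\mathsf h(y\mid F,Y_\gamma)-\tfrac M2\log(2\pi eN).$$
The replica prediction for $H/N$ is
$$\Phi(\alpha,\gamma)=\min_{s>\gamma}\Big[I(s)-\tfrac\alpha2\log(s-\gamma)\Big]+\tfrac\alpha2\log\tfrac\alpha e .$$
For $\epsilon\ge\epsilon_c$ and $0<\alpha<1$, the minimizer $s^*(\alpha,\gamma)$ is the unique root of $(s-\gamma)E(s)=\alpha$. Moreover,
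$$\partial_\alpha\Phi=\tfrac12\log E(s^*),\qquad \partial_\gamma\Phi=\tfrac12E(s^*). \tag{2}$$

### B. Related works

The replica formula for Gaussian matrices was proved in [3], [4]. These results concern the leading order. State evolution was proved in [5] by the conditioning method of [6], and finite-size versions appear in [7], [8]. Those works describe algorithms rather than the posterior. Sharp comparisons between the two typically assume a stable fixed point; see [9] for a recent example in the spiked model. We know of no earlier limit law for the Bayes error at a critical endpoint.

Field-theoretic arguments place similar endpoints in glasses in the random-field Ising class [10], [11]. For the random-field Curie–Weiss model, fluctuations of order $N^{-1/6}$ were established in [12]. Without a random field their order is $N^{-1/4}$ [13].

We borrow several ideas. Our decoder combines Gram–Schmidt statistics in the manner of Barron and Cho [14], and its Brownian description is close to incremental message passing [15]. Optimality comes from an area argument, as in [16], [3]. One of its two bounds is a discrete version of the interpolation bound [4]. We also use Audibert's star estimator [17], [18].

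### C. Our contribution

Fix $b\ge0$. Let $\mathcal U(t)$ be the real root of
$$a_3u^3+a_1b\,u=t,$$
and let $\mathcal W(t)=\int_0^t\mathcal U$.

**Theorem 1.** *Let $(\epsilon_c,s_c)$ be a nondegenerate endpoint, $b\ge0$ and $z\in\mathbb R$. Take $\epsilon=\epsilon_c+bN^{-1/3}$, let $\alpha_0$ be the value of $a(s_c)$ at this $\epsilon$, and let $M=\alpha_0N+z\sqrt N+o(\sqrt N)$. Then*
$$N^{1/6}\,(E_c-\mathcal E_N)\ \Longrightarrow\ \frac{E_c}{s_c}\;\mathcal U(z+\Sigma Z), \tag{3}$$
*and the expectations converge too. Here $Z$ is standard Gaussian and, at $\epsilon_c$,*
$$\Sigma^2=s_c^2\operatorname{Var}\big(e(s_c)^2\big)-2s_cE_c>0 .$$
*Furthermore,*
$$H(M,0)=N\Phi(\alpha,0)-\frac{N^{1/3}}{2s_c}\Big[\mathbb E\,\mathcal W(z+\Sigma Z)-\mathcal W(z)\Big]+o(N^{1/3}). \tag{4}$$

At the endpoint itself, $b=z=0$, the limit in (3) is a multiple of $Z^{1/3}$. Each instance behaves as if it had received $\Sigma Z\sqrt N$ additional measurements.

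**Proposition 2.** *For every sufficiently small $\rho$ there is a nondegenerate endpoint. As $\rho\to0$,*
$$\frac{\epsilon_c}{\rho}\to\frac{3}{\sqrt{2\pi e}}-\operatorname{erf}\frac1{\sqrt2}=0.0432\ldots,\qquad s_cE_c\sim\sqrt{\frac2{\pi e}}\;\rho\log\frac1\rho .$$

The main difficulty is that state evolution needs about $N^{1/3}$ iterations to reach the critical window, and these must be followed with accuracy $o(N^{-1/2})$. In Sections II and III we stabilize the iteration by giving the decoder a little advice about the signal. In Section IV we remove the advice at a total cost of $o(N^{1/3})$ nats and deduce Theorem 1. Section V proves Proposition 2.

## II. A decoder with advice

Throughout Sections II–IV, $\epsilon=\epsilon_c+bN^{-1/3}$. Fix a sufficiently small absolute constant $\omega>0$, and set
$$M_\pm=\lfloor\alpha_0N\pm N^{1/2+\omega}\rfloor,\qquad z_M=(M-\alpha_0N)/\sqrt N .$$

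"With high probability" means with probability $1-O(N^{-D})$ for every $D$. We write $X\prec Y$ if, for every fixed $c>0$, $|X|\le N^cY$ with high probability. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le N^{C\omega}Y$ with high probability, where $C$ is absolute. Estimates are uniform in the iteration index and in the parameters of the run.

We use the scalar bounds
$$|\partial_h^jf|\le C_j(1+s)^{-(j+1)/2},\quad \mathbb E|e(s)|^j\le C_j(1+s)^{-j/2},\quad E(s)\ge\frac1{s+1/\epsilon}\qquad(j\ge1). \tag{5}$$
For the first, write $f=h\,[\epsilon/(1+s\epsilon)+d/(1+e^{-dh^2/2-l})]$, where $d=1/(1+s)-\epsilon/(1+s\epsilon)$ and $l=l(s)$ is bounded. The second follows from Jensen's inequality and comparison with the estimators $0$ and $h/s$. The third follows by revealing the mixture label.

### A. The algorithm

Let $|z_M|\le2N^\omega$ and $\gamma_0\in[0,N]$. Start from $s_1=\gamma_0$ and $h_1=Y_{\gamma_0}$. Step $k$ is as follows.

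1. Set $m_k=f(s_k,h_k)$ componentwise, and let $V_k=\operatorname{span}\{m_j-m_1:j\le k\}$.
2. Orthogonalize $y-Fm_k$ against $u_1,\dots,u_{k-1}$ to obtain a Euclidean unit vector $u_k\in\mathbb R^M$.
3. Obtain $q_k$ from $F^{\mathsf T}u_k$ by replacing its component in $V_k$ with an independent standard Gaussian vector of $V_k$.
4. Choose a weight $\beta_k>0$ and set
$$h_{k+1}=h_k+\beta_kq_k+\beta_k^2m_k,\qquad s_{k+1}=s_k+\beta_k^2 .$$

To describe the weights, split $e_k=x-m_k$ as $p_k+x_k$, with $p_k\in V_k$ and $x_k\perp V_k$. Put $D_k=\|x_k\|^2$. Let $v_k$ be the unit vector obtained by orthogonalizing $m_k-m_{k-1}$ against $V_{k-1}$, and let $c_k=(x_{k-1},v_k)$. Then $D_k=D_{k-1}-c_k^2$.

**Lemma 3.** *Conditionally on $x$, the side information used so far and the previous steps,*
$$q_k=(\theta_k+\nu_k)x_k+g_k,\qquad \theta_k=c_k\sqrt{\frac{\chi_k}{D_{k-1}D_k}},\qquad \nu_k=-\frac{(g_k,x_k)}{D_k}, \tag{6}$$
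*with $\theta_1=\sqrt{\chi_1/D_1}$. Here $g_k$ is standard Gaussian in $\mathbb R^N$, and $N\chi_k$ is an independent chi-square variable with $M-k+1$ degrees of freedom.*

*Proof.* Let $\mathcal L=\operatorname{span}(e_1,\dots,e_{k-1})=V_{k-1}\oplus\mathbb Rx_{k-1}$, and let $U=F\mathcal L=\operatorname{span}(u_1,\dots,u_{k-1})$. The past reveals $F$ on $\mathcal L$ and $F^{\mathsf T}$ on $U$. The block of $F$ from $\mathcal L^\perp$ to $U^\perp$ is therefore still standard Gaussian.

Let $\hat e$ be the normalized projection of $e_k$ on $\mathcal L^\perp$. The vector $u_k$ is the direction of the image of $\hat e$ under this block. Hence $F^{\mathsf T}u_k$ equals $\sqrt{\chi_k}\,\hat e$ plus an independent standard Gaussian vector of $(V_k\oplus\mathbb Rx_k)^\perp$. Finally, for $k\ge2$,
$$\hat e=(c_kx_k-D_kv_k)/\sqrt{D_{k-1}D_k}.\qquad∎$$

In particular, $\theta_k^2=\chi_k(1/D_k-1/D_{k-1})$, with the convention $1/D_0=0$. The ideal weight is $\theta_k$, but it depends on $x$. We use two kinds of steps.

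- At an *advised* step, the decoder is told $\theta_k^2$, rounded up to a positive multiple of $N^{-2}$, and uses this as $\beta_k^2$. It is also told the sign of $\theta_k$, and flips $q_k$ so that $\theta_k\ge0$.
- At any other step it uses $\beta_k^2=\alpha/E(s_k)-\alpha/E(s_{k-1})$, rounded in the same way.

Let $k_*=\lceil N^{0.001}\rceil$. A **trunk** of length $K$, with $k_*\le K\le N^{1/3+\omega}$, outputs $m_K$. Its steps $k\le k_*$ and $k=K$ are advised. From $k_*$ on, the advised step that follows $k$ is $k+\lceil k^{0.45}\rceil$. For $k\le k_*$ the decoder is also told the coordinates of $p_k$ in the basis $(v_j)$, to precision $N^{-3}$, and it uses $m_k+p_k$ in place of $m_k$ in the update. The total advice is $O(K^{0.55}\log N)$ nats.

For $M=M_+$, define
$$\delta(\gamma)=\min\{\gamma+N^{-1/2+\omega},\,N^{-0.01}\},\qquad K(\gamma)=\lceil\delta(\gamma)^{-2/3}\log^2N\rceil .$$
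Suppose that
$$K=K(\gamma_0)\le N^{0.24},\qquad 0\le\gamma-\gamma_0\le K^{-2}N^{-0.01}\max(1,\gamma_0). \tag{7}$$
The trunk can then be continued by a **branch** at level $\gamma$. At step $K$ we add $Y_\gamma-Y_{\gamma_0}$ to $h_{K+1}$ and $\gamma-\gamma_0$ to $s_{K+1}$. We continue *without further advice* and output $m_{2K}$. All branches of a trunk thus share the same advice. We put $\gamma_k=\gamma$ for $k\ge K$ in a branch, and $\gamma_k=\gamma_0$ otherwise.

If $\gamma_0>s_c+1$, we analyze the run after replacing $x$ by $\sqrt{\gamma_0}\,x$ and $s$ by $s/\gamma_0$. By (5), all constants are then uniform in $\gamma_0$.

The decoder outputs $0$ if an orthogonalization degenerates, if $s_k$ leaves a large fixed interval, or if the advice or output exceeds a fixed power of $N$ in size. The estimates below show that, with high probability, none of this happens. Exceptional events therefore contribute negligibly to all expectations.

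### B. Evolution of the algorithm

Put $\psi(s)=s-\alpha_0/E(s)=(a(s)-\alpha_0)/E(s)$. By (1), there is $s_0<s_c$ such that $\psi\le-c$ on $[0,s_0]$ and, on bounded subsets of $[s_0,\infty)$,
$$c(s-s_c)^2\le\psi'(s)\le1,\qquad |\psi''(s)|\le C(|s-s_c|+N^{-1/3}). \tag{8}$$
Near $s_c$,
$$E_c\,\psi(s_c+u)=(a_3u^3+a_1bN^{-1/3}u)\,\big(1+O(|u|+N^{-1/3})\big). \tag{9}$$
In the rescaled case we simply have $\psi'\ge1-\alpha_0/a\ge c$.

**Lemma 4.** *Let $\sigma_{k+1}=\sigma_k-\psi(\sigma_k)+t_k$ for $k\ge k_0$, where $\sigma_{k_0}\ge0$ is bounded and $-o(1)\le t^-\le t_k\le t^+\le C$. Then $\sigma_k$ stays bounded, exceeds $s_0+c$ after $O(1)$ steps, and satisfies*
$$t^--R\le\psi(\sigma_k)\le t^++R,\qquad R=C(1+k-k_0)^{-3/2}.$$
*If $t^-\ge N^{-1/2}$, one may also take $R=C\exp(-c(t^-)^{2/3}(k-k_0))$.*

*Proof.* The map $s\mapsto s-\psi(s)$ is increasing, so it suffices to treat constant $t_k=t$. The sequence then moves monotonically to the root of $\psi=t$, and it gains at least a constant per step while below $s_0$.

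Above $s_0$, (8) shows that its distance $d$ to the root decreases by at least $cd^3$ per step. Hence $d=O((k-k_0)^{-1/2})$. The step lengths $|t-\psi(\sigma_k)|$ are nonincreasing, so they are $O((k-k_0)^{-3/2})$.

If $t\ge N^{-1/2}$, the root exceeds $s_c+ct^{1/3}$. Every secant of $\psi$ from the root then has slope at least $ct^{2/3}$, which gives the last claim. ∎

Each weight is fixed before the corresponding noise is drawn. We may therefore realize the Gaussian noise added at step $k$ as $B_{s_{k+1}}-B_{s_k}$, for an $N$-dimensional Brownian motion $B$ independent of $x$ and of the $\chi_j$. Define the *ideal process*
$$h^0(s)=sx+B_s,\qquad e^0(s)=x-f(s,h^0(s)),\qquad \mathcal G(s)=\|e^0(s)\|^2-E(s).$$
Its coordinates are i.i.d., and all $s_k$ lie in a deterministic grid of polynomial size. Consider an empirical average that involves this process at boundedly many grid times and has summands with bounded moments. By a union bound, its deviation from the mean, computed as if the times were deterministic, is $\prec N^{-1/2}$. Applied to normalized increments, this gives
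$$\mathcal G(s)-\mathcal G(s')\prec\sqrt{|s-s'|/N}. \tag{10}$$

Let $T_k=k$ for $k\ge K$ in a branch, and $T_k=k^{0.45}$ otherwise. Define three error scales:
$$\tau_k=\sqrt{T_k/N}\ \le\ r_k=\sqrt{k/N}\ \le\ \pi_k=\sqrt{kT_k/N}.$$
Let $Q_k=k^{3/2}/N$ for $k\ge K$ in a branch, and $Q_k=k^{1.45}/N$ otherwise. In every run, $kT_k\le N^{0.49}$ and $Q_k\le N^{-0.51}$.

**Proposition 5.** *In every trunk or branch, $\beta_k\lesssim k^{-3/4}$ and $\|x_k-e^0(s_k)\|\lesssim\pi_k$. There are variables $\sigma_k$, with $\sigma_1=\gamma_0$ and $\sigma_k-s_k\lesssim r_k$, such that*
$$\|x-m_k\|^2=E(\sigma_k)+\mathcal G(s_k)+\tilde O(Q_k), \tag{11}$$
$$\sigma_{k+1}=\gamma_k+\frac{\alpha}{E(\sigma_k)}+\xi_k+\tilde O(Q_k), \tag{12}$$
*where*
$$\xi_k=\sum_{j\le k}\Big[(\chi_j-\mathbb E\chi_j)\Big(\frac1{D_j}-\frac1{D_{j-1}}\Big)+2\beta_j\nu_j\Big]-\frac{\alpha\,\mathcal G(s_k)}{E(s_k)^2}\ \prec\ N^{-1/2}. \tag{13}$$

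### C. Proof of Proposition 5

Put $\eta_k=\theta_k-\beta_k$ and $\Delta_k=h_k-h^0(s_k)$. By (6),
$$\Delta_{k+1}-\Delta_k=\beta_kw_k,\qquad w_k=(\eta_k+\nu_k)x_k-\tilde\beta_kp_k. \tag{14}$$
Here $\tilde\beta_k=\beta_k$ for $k>k_*$, and $\tilde\beta_k=0$ for $k\le k_*$. We omit the rounding error in $p_k$, which is smaller than all errors below.

At step $K$ of a branch, we redefine $\beta_K$ as $(s_{K+1}-s_K)^{1/2}$ and $g_K$ as the normalized total noise. We also multiply $\eta_K,\nu_K,\tilde\beta_K$ by the ratio of the old weight to the new one. Then (14) still holds.

We prove by induction that, for an absolute constant $c_0>0$,
$$\beta_k\lesssim k^{-3/4},\qquad \beta_k\sqrt{kT_k}\lesssim N^{-c_0}\ \text{ for }k\ge k_*, \tag{15}$$
$$\eta_k\lesssim\tau_k,\qquad\|\Delta_k\|\lesssim r_k,\qquad\|p_k\|\lesssim\pi_k, \tag{16}$$
and that $\Delta_k$ and $w_k$ have entries bounded by $1$. These bounds imply
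$$\|w_k\|\lesssim\tau_k,\qquad\sum_{j\le k}\beta_j\tau_j\lesssim r_k,\qquad\sum_{j\le k}\beta_j^2\sqrt j\lesssim1 .$$
We also use $\sqrt k\,\pi_k\le N^{-0.01}$ and $\pi_k^2\le N^{-0.51}$.

Formally, we assume (16) with an extra factor $N^{\sqrt\omega}$ and stop all martingales at the first violation. The estimates below then hold with a fixed power of that factor, which Step 3 removes. Step 4 supplies (15) at index $k$, and Steps 1–3 supply (16) at index $k+1$.

*Step 1: the subspace $V_k$.* Put
$$d_k=(m_{k+1}-m_k)/\beta_k,\qquad\lambda_k=(E(s_k)-E(s_{k+1}))/\beta_k^2\ge c .$$
Apply Taylor's formula to $t\mapsto f(s_k+t^2,h_k+tg_k+t^2x)$, and then the mean value theorem to the perturbation $\beta_kw_k$. Componentwise, this gives
$$d_k=f_h(s_k,h_k)\,g_k+\beta_k\zeta_k+\tilde f_kw_k, \tag{17}$$
where $\tilde f_k$ is an intermediate value of $f_h$. By (5) and the identity $f_s+ff_h+f_{hh}/2=0$, both $\zeta_k$ and its derivative in $h_k$ are bounded by polynomials in $|g_k|$ and $|e_k|$.

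Let $d_k^0$ and $\zeta_k^0$ be the corresponding ideal vectors. They differ from $d_k$ and $\zeta_k$ by $\tilde O(r_k)$ in norm. Put $\phi_k=f_h(s_k,h^0(s_k))\,e^0(s_k)$.

The ideal posterior mean is a martingale, and its error is orthogonal to functions of the observations. So, up to errors $\prec N^{-1/2}$,
$$(d_i^0,d_j^0)=\lambda_j\mathbf 1_{i=j},\qquad(e^0(s_k),\zeta_k^0)=\lambda_k,$$
$$(d_j^0,\phi_k)=(d_j^0,\zeta_k^0)=0\ \ (j<k),\qquad (e^0(s_j),\phi_k)=-E'(s_k)\ \ (j\le k).$$
Since $kN^{-1/2}=\sqrt k\,r_k$ is polynomially small, the Gram matrix of the basis $d_1,\dots,d_{k-1}$ of $V_k$ is bounded below. Consequently,
$$\|P_{V_j}\phi_k\|+\|P_{V_j}\zeta_k\|\lesssim\sqrt j\,r_k\qquad(j\le k). \tag{18}$$
Also, every $v\in V_k$ has entries $\prec\sqrt k\,\|v\|$. Hence $x_k$ has entries $\prec1$. By (14), $w_k$ and $\Delta_{k+1}$ have entries $\lesssim\sqrt k\,r_k=o(1)$, which propagates the entrywise bounds.

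*Step 2: one iteration.* Since $g_k$ is fresh, (17) and (18) give
$$\|d_k\|^2=\lambda_k+\tilde O(r_k),\qquad\|P_{V_k}d_k\|\lesssim r_k,\qquad (p_k,d_k)\lesssim\|p_k\|(\tau_k+\beta_k\sqrt k\,r_k). \tag{19}$$
The vector $\tilde f_k$ is within $\tilde O(\beta_k+r_k)$ of $f_h(s_k,h^0(s_k))$ in norm. Writing $x_k=e_k-p_k$ and using (18) again, we find
$$(x_k,\zeta_k)=\lambda_k+\tilde O(r_k),\qquad(x_k,\tilde f_kx_k)=\lambda_k+\tilde O(\beta_k+\pi_k),$$
$$(x_k,\tilde f_kp_k)\lesssim\pi_k(\sqrt k\,r_k+\beta_k+\pi_k)\lesssim r_k .$$
Define
$$L_k=\beta_kr_k+\tau_k\pi_k,\qquad\mu_k=\nu_k+\lambda_k^{-1}\big(f_h(s_k,h_k)\,x_k,\,g_k\big).$$
Given the past, $\mu_k$ is a centered Gaussian of variance $O(1/N)$. The last estimates give
$$(x_k,d_k)=\lambda_k(\beta_k+\eta_k+\mu_k)+\tilde O(L_k).$$
Dividing by $\|P_{V_k}^\perp d_k\|$, we obtain
$$c_{k+1}=\sqrt{\lambda_k}\,(\beta_k+\eta_k+\mu_k)+\tilde O(L_k),\qquad (e_{k+1},v_{k+1})=\sqrt{\lambda_k}\,(\eta_k+\mu_k)+\tilde O(L_k). \tag{20}$$
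We have $D_k=E(s_k)+\tilde O(r_k)$, and then $D_{k+1}=D_k-c_{k+1}^2=E(s_{k+1})+\tilde O(r_k)$. If step $k+1$ is not advised, it follows that
$$\eta_{k+1}=\sqrt{\kappa_k}\,(\eta_k+\mu_k)+\tilde O(L_k),\qquad\kappa_k=\frac{\alpha\lambda_k}{E(s_k)E(s_{k+1})}. \tag{21}$$

*Step 3: closing (16).* At an advised step, $|\eta_k|\le1/N$. Between advised steps, the $\kappa_j$ are known in advance, and $\kappa_j\le\alpha/\alpha_0$ by (8). Their products are therefore at most $2$.

Iterate (21) over at most $O(T_k)$ steps. The martingale terms sum to $\prec\tau_k$. The remainders sum to $\tilde O(N^{-c_0}\tau_k)$, because
$$T_kL_k\le\tau_k\big(\beta_k\sqrt{kT_k}+kT_k/\sqrt N\big).$$
This polynomial gain absorbs the extra factor and proves the bound on $\eta_{k+1}$.

In (14), $p_j$ occurs only for $j>k_*$, where $\beta_j\pi_j\lesssim N^{-c_0}\tau_j$. Hence $\|w_j\|\lesssim\tau_j$ and $\|\Delta_{k+1}\|\lesssim r_k$, again without the extra factor.

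With these two bounds in hand, (19) and (20) also hold without the extra factor: each use of $\|p_j\|\lesssim\pi_j$ in their derivation has a polynomial margin. Now
$$\|p_{j+1}\|^2=\|p_j-\beta_jP_{V_j}d_j\|^2+(e_{j+1},v_{j+1})^2 .$$
Summing and using (19) gives
$$\|p_{k+1}\|^2=\sum_{j\le k}(e_{j+1},v_{j+1})^2+\tilde O\big(r_k^2+r_k\max_{j\le k}\|p_j\|\big). \tag{22}$$
By (20), the sum is $\tilde O(k\tau_k^2)$. This proves the bound on $p_{k+1}$.

*Step 4: the scalar recursion.* Define
$$\sigma_k=s_k+2\sum_{j<k}\beta_j(\eta_j+\nu_j).$$
By (14), (18) and the ideal inner products,
$$(\phi_k,\Delta_k)=-\tfrac12E'(s_k)(\sigma_k-s_k)+\tilde O(\pi_kr_k).$$
Taylor's formula gives $\|e_k\|^2=\|e^0(s_k)\|^2-2(\phi_k,\Delta_k)+\tilde O(r_k^2)$. Since $\pi_kr_k\le Q_k$, this proves (11).

Apart from added side information, the increment of $\sigma$ at step $j$ is $\theta_j^2-\eta_j^2+2\beta_j\nu_j$. Sum these increments, using the formula for $\theta_j^2$ and $\mathbb E\chi_j=\alpha+O(j/N)$. Then expand $\alpha/D_k$, using $D_k=\|e_k\|^2-\|p_k\|^2$. The result is (12) with the additional term
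$$\frac{\alpha\|p_k\|^2}{E(s_k)^2}-\sum_{j\le k}\eta_j^2 .$$

In a trunk, both parts of this term are $\tilde O(Q_k)$. In a branch, their leading contributions cancel. Indeed, (20) and (21) give
$$\eta_{j+1}^2=\frac{\alpha\,(e_{j+1},v_{j+1})^2}{E(s_j)E(s_{j+1})}+\tilde O(\tau_jL_j)\qquad(j\ge K).$$
Along the branch $s_j$ varies by $\tilde O(1/K)$, and $\sum_j\tau_jL_j\lesssim r_k^2+\pi_k^3$. Comparison with (22) bounds the additional term by $\tilde O(K^{1.45}/N+\pi_kr_k)$. This proves (12).

The sum in (13) is a martingale with conditional variance $O(1/N)$ and Gaussian or chi-square increments. Hence $\xi_k\prec N^{-1/2}$.

Finally, apply Lemma 4 to (12), with $t_k=\gamma_k+O(N^{-1/2+\omega})$. In the trunk it gives $\theta_k^2\lesssim k^{-3/2}+N^{-1/2}\lesssim k^{-3/2}$. When a branch follows, $M=M_+$ and $t_k\ge c\,\delta(\gamma_0)$. The exponential bound then gives $\psi(\sigma_K)=\gamma_0+\tilde O(N^{-1/2})$. By monotonicity and (7), all later increments satisfy $\beta_k^2\lesssim K^{-2}N^{-0.01}$. Both parts of (15) follow, and the induction is complete. ∎

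## III. The error near and away from the endpoint

### A. Inside the critical window

**Lemma 6.** *Run a trunk with $\gamma_0=0$ and $K=\lfloor N^{1/3+\omega}\rfloor$. With high probability,*
$$N^{1/6}(E_c-\|x-m_K\|^2)=\frac{E_c}{s_c}\,\mathcal U\big(z_M+\Xi_N+O(N^{-\omega})\big)+O(N^{-1/12}).$$
*The law of $\Xi_N$ does not depend on $M$. It has mean zero and bounded moments, and it converges to $\mathcal N(0,\Sigma^2)$.*

*Proof.* We first show that $\xi_k$ is essentially fixed after $k_*$ steps. Lemma 4 gives $|s_k-s_c|\lesssim k^{-1/2}$. The terms of (13) with $j>k_*$ have total conditional variance $\tilde O(k_*^{-1/2}/N)$. By (10), for $k\ge k_*$ we may therefore drop these terms and replace $s_k$ by $s_c$ in the last term, at a cost $\tilde O(N^{-1/2}k_*^{-1/4})$.

Let $\bar s_1=0$, $\bar s_{j+1}=\alpha_0/E(\bar s_j)$ and $\ell_j=\bar s_{j+1}-\bar s_j$. By (8) and (12), $|s_j-\bar s_j|\lesssim k_*N^{-1/2}$ for $j\le k_*$. We make three replacements in the remaining terms.

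- Replace $x_j$ and $D_j$ by $e^0(s_j)$ and $E(s_j)$. The changes in the coefficients are predictable and have size $\tilde O(\pi_j)$.
- Replace $s_j$ by $\bar s_j$. The average $(e^0(s),B_{s'}-B_s)$ has the same modulus of continuity as in (10).
- Replace $\chi_j$ by a coupled version for $M=M_-$. The centered difference is $\tilde O(N^{-3/4})$.

Together these cost $\tilde O(k_*^2N^{-3/4})$. Hence $\xi_k=\Xi_N/(E_c\sqrt N)+O(N^{-1/2-\omega})$ for $k\ge k_*$, where
$$\frac{\Xi_N}{E_c\sqrt N}=\sum_{j\le k_*}(\chi_j-\mathbb E\chi_j)\frac{\ell_j}{\alpha_0}-\frac1N\sum_{i=1}^N\Upsilon_i .$$
The $\Upsilon_i$ are independent of the $\chi_j$, and are i.i.d. copies of
$$\Upsilon=\frac{\alpha_0\,(e(s_c)^2-E(s_c))}{E(s_c)^2}+2\sum_{j\le k_*}\frac{e(\bar s_j)\,(B_{\bar s_{j+1}}-B_{\bar s_j})}{E(\bar s_j)} .$$

These variables are centered and have bounded moments, so the central limit theorem applies. To compute the variance, integrate by parts in the Brownian increment:
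$$\mathbb E\big[e(s_c)^2e(\bar s_j)(B_{\bar s_{j+1}}-B_{\bar s_j})\big]=2\ell_jE'(s_c).$$
Now use $-\alpha_0E'(s_c)/E(s_c)^2\to1$ and $1/E(\bar s_j)=\bar s_{j+1}/\alpha_0$. We get
$$\frac{\operatorname{Var}\Xi_N}{E_c^2}=\frac{\alpha_0^2}{E_c^4}\operatorname{Var}(e(s_c)^2)+\frac1{\alpha_0}\sum_{j\le k_*}\big(2\ell_j^2-4\bar s_{j+1}\ell_j\big)+o(1).$$
The sum telescopes to $-2\bar s_{k_*+1}^2$, which tends to $-2s_c^2$. Thus $\operatorname{Var}\Xi_N\to\Sigma^2$. The independent contribution of $\chi_1$ shows that $\Sigma^2>0$.

For $K/2\le k\le K$, the forcing in Lemma 4 is
$$t_k=\frac{z_M+\Xi_N+O(N^{-\omega})}{E_c\sqrt N}.$$
Since $K^{-3/2}=O(N^{-1/2-\omega})$, the same expression holds for $\psi(\sigma_K)$. Equations (9) and (11) finish the proof. ∎

### B. Outside the critical window

**Lemma 7.** *Let $M=M_+$ and $K=K(\gamma_0)$. Consider a trunk, with $\gamma=\gamma_0$, or a branch at level $\gamma$. Let $Q$ be the final value of $Q_k$. The mean-squared error of the output is at most $E(s^*(\alpha,\gamma))+R/\max(1,\gamma)$, where*
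$$R=N^{-1+o(1)}K^{5/2}+N^{C\omega}\big(KQ+K^{3/2}N^{-3/4}\big).$$

*Proof.* Let $\bar s_k$ solve (12) without $\xi_k$ and without the error term. After $O(1)$ steps, the map $\alpha/E$ has Lipschitz constant at most $\alpha/\alpha_0$ on the relevant interval. Hence $\sigma_k-\bar s_k\prec kN^{-1/2}$.

The martingale in (13) and the variable $\mathcal G(\bar s_k)$ are centered. By (10), on the event where Proposition 5 holds, the means of $\xi_k$ and $\mathcal G(s_k)$ are $\tilde O(K^{1/2}N^{-3/4})$.

Linearize (12) around $\bar s_k$. If $\gamma_0\le N^{-0.01}$, Lemma 4 gives $|\bar s_k-s_c|\prec k^{-1/2}$. By (8), the quadratic remainder is then $\prec K^{3/2}/N$. If $\gamma_0>N^{-0.01}$, it is $\prec K^2/N\le K^{1/2}N^{-3/4}$. Taking expectations and summing over at most $2K$ steps bounds the mean of $\sigma_k-\bar s_k$ by $R$ in absolute value.

As in Lemma 4, secants of $s-\alpha/E(s)$ from $s^*$ have slope at least $c\delta^{2/3}-O(\alpha-\alpha_0)\ge c'\delta^{2/3}$. The final $\bar s_k$ is therefore within $Ce^{-c\log^2N}$ of $s^*$. Apply (11) and undo the rescaling. ∎

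## IV. Optimal reconstruction

### A. Removing the advice

We say that an estimator uses $n$ nats of advice if the advice takes at most $e^n$ values. We need two ways to remove it.

**Lemma 8.** *Let $x^o$ be computed from $M$ measurements and $n\ge1$ nats of advice. With $M'\ge Cn$ further measurements and no advice, one can construct $\tilde x$ such that, with probability at least $1-e^{-n}$,*
$$\|x-\tilde x\|^2\le(1+Cn/M')\,\|x-x^o\|^2 .$$

*Proof.* This is the argument of [17], [18]. List the outputs for all possible advice strings. The new rows $F'$ define $\|v\|_*^2=|F'v|^2/(NM')$, and $R(v)=\|x-v\|_*^2$ is observable. Let $\check x$ minimize $R$ over the list. Let $\tilde x$ minimize $R$ over all segments joining $\check x$ to a member of the list.

Put $G=R(x^o)-R(\tilde x)$. Optimality of $\tilde x$ on its segment gives $G\ge\|\tilde x-\check x\|_*^2$. Comparison with the midpoint of $\check x$ and $x^o$ gives $G\ge\|\check x-x^o\|_*^2/4$. Hence $G\ge\|v\|_*^2/9$ for $v=\tilde x-x^o$. With $e=x-x^o$, this reads $2(e,v)_*\ge\frac{10}9\|v\|_*^2$.

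Take a union bound over triples from the list. With probability at least $1-e^{-n}$, the two inner products agree to relative accuracy $\vartheta=C\sqrt{n/M'}$ on the span of the errors of every triple. Therefore
$$\|x-\tilde x\|^2-\|e\|^2=\|v\|^2-2(e,v)\le2\vartheta\|e\|\|v\|-\tfrac1{18}\|v\|^2\le18\vartheta^2\|e\|^2 .\qquad∎$$

**Lemma 9.** *Suppose that $n$ nats of advice $O$ are determined by $x$, $F$, $Y_{\gamma_0}$ and the decoder's randomness. If estimators using $O$ and $Y_\gamma$ have mean-squared errors $R(\gamma)$, then*
$$\frac N2\int_{\gamma_0}^{\gamma_1}\mathcal D(M,\gamma)\,d\gamma\le n+\frac N2\int_{\gamma_0}^{\gamma_1}R(\gamma)\,d\gamma .$$

*Proof.* Let $\mathcal Y$ consist of $y,F,Y_{\gamma_0}$ and the decoder's randomness. Then $I(x;Y_{\gamma_1}\mid\mathcal Y)\le n+I(x;Y_{\gamma_1}\mid\mathcal Y,O)$. The later noise increments are independent of $(x,\mathcal Y,O)$, so the I-MMSE identity [2] applies to both sides. ∎

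### B. The area argument

We have $H(0,\gamma)=NI(\gamma)$ and
$$\partial_\gamma H(m,\gamma)=\tfrac N2\mathcal D(m,\gamma),\qquad H(m+1,\gamma)-H(m,\gamma)\le\tfrac12\log\mathcal D(m,\gamma). \tag{23}$$
The first relation is I-MMSE. The second holds because a new measurement can be predicted with mean-squared error $N\mathcal D(m,\gamma)$.

**Lemma 10.** *With $\alpha_\pm=M_\pm/N$,*
$$H(M_-,0)\le N\Phi(\alpha_-,0)+o(N^{1/3}),\qquad H(M_+,0)\ge N\Phi(\alpha_+,0)-o(N^{1/3}).$$

*Proof of the upper bound.* Take $M=M_-$ and $t>0$. Start from $(m,\gamma)=(0,(M+1)t/M)$. For $j=M,\dots,1$, lower $\gamma$ to $jt/M$ and then add one measurement. Using (23) and $\log\mathcal D\le\log(\alpha/t)-1+t\mathcal D/\alpha$, we obtain
$$H(M,0)\le NI(t)+\frac M2\log\frac{\alpha}{et}+O(1)+\frac t{2\alpha}\sum_{j=1}^M\Big[\mathcal D\big(M-j,\tfrac{jt}M\big)-\mathcal D\big(M-j,\tfrac{(j+1)t}M\big)\Big].$$
Average over $\log t$ in an interval of length $N^{-1/5}$ around $\log s^*(\alpha,0)$. Since $\mathcal D$ is monotone and bounded by $1$, the $j$th bracket averages to at most $N^{1/5}/j$.

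On this interval $a'=\tilde O(N^{-1/3})$. The first two terms therefore exceed $N\Phi$ by $\tilde O(N^{1-1/3-2/5})$. Both errors are $o(N^{1/3})$.

*Proof of the lower bound.* Take $M=M_+$. At $\gamma=N$, revealing the mixture labels gives
$$H(M,N)\ge NI(N)-\tfrac M2\log(N+1/\epsilon)+\tfrac12\mathbb E\log\det(FF^{\mathsf T}/N).$$
The determinant is a product of normalized chi-square variables, so the expectation equals $-N[\alpha+(1-\alpha)\log(1-\alpha)]+O(1)$. Take $s=N/(1-\alpha)$ in the definition of $\Phi$ and use $I'(s)\le1/(2s)$. This yields $H(M,N)\ge N\Phi(\alpha,N)-O(1)$.

By (2) and (23), it remains to show that
$$N\int_0^N\big[\mathcal D(M,\gamma)-E(s^*(\alpha,\gamma))\big]\,d\gamma\le o(N^{1/3}).$$
We cut $[0,N]$ into blocks, run one trunk at the left end of each block, and apply Lemmas 7 and 9.

Consider first a dyadic range of $\delta(\gamma)$, with $\gamma\le N^{-0.01}$. Its length is at most $K^{-3/2}N^{o(1)}$. There are two cases.

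- **If $K\le N^{0.24}$**, use blocks of the length allowed in (7), with a branch for every $\gamma$. The advice costs $\tilde O(K^{1.05}N^{0.01})=\tilde O(N^{0.262})$. The errors of Lemma 7 contribute $\tilde O(K+N^{1/4})$.
- **If $K>N^{0.24}$**, use blocks of length $\ell=N^{-1/2}K^{-0.225}$ and keep the output of the trunk throughout each block. Within a block, $E(s^*)$ changes by $O(K\ell)$. This change and the advice together cost $\tilde O(N^{1/2}K^{-0.725})=\tilde O(N^{0.326})$. The errors of Lemma 7 contribute $N^{o(1)}K+\tilde O(K^{0.95}+N^{1/4})$.

Since $K\le N^{1/3-2\omega/3+o(1)}$, every contribution is polynomially smaller than $N^{1/3}$. There are only $O(\log N)$ ranges.

For $N^{-0.01}\le\gamma\le N$ we have $K=N^{1/150+o(1)}$, and we use branches. There are $\tilde O(K^2N^{0.01})$ blocks, and the total contribution is $\tilde O(N^{0.26})$. ∎

### C. Proof of Theorem 1

The trunk of Lemma 6 uses $n=\tilde O(N^{0.184})$ nats of advice. Apply Lemma 8 with $M'=\lceil N^{0.45}\rceil$. For every $m\in[M_-,M_+]$ this gives
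$$\mathcal D(m,0)\le\overline{\mathcal D}_m:=E_c-\frac{E_c}{s_cN^{1/6}}\,\mathbb E\,\mathcal U(z_m+\Xi_N-CN^{-\omega})+CN^{-1/4}.$$
By (9), $E(s^*(m/N,0))$ has an expansion of the same form with $\Xi_N$ omitted. Use (2) and compare monotone sums with integrals. For $m_1<m_2$ in $\{M_-,M,M_+\}$, we obtain
$$\frac12\sum_{m_1\le m<m_2}\log\overline{\mathcal D}_m=\Big[N\Phi\big(\tfrac mN,0\big)-\frac{N^{1/3}}{2s_c}\big(\mathbb E\,\mathcal W(z_m+\Xi_N)-\mathcal W(z_m)\big)\Big]_{m=m_1}^{m=m_2}+o(N^{1/3}). \tag{24}$$
The shifts of order $N^{-\omega}$ are harmless because $\mathcal W'(\pm N^\omega)=O(N^{\omega/3})$.

We have $\mathbb E\,\Xi_N=0$ and $\mathcal W''(t)=O(|t|^{-2/3})$. So the difference $\mathbb E\,\mathcal W(z_m+\Xi_N)-\mathcal W(z_m)$ tends to zero at $m=M_\pm$.

*The entropy.* Combine (23), (24) and Lemma 10. Summing from $M_-$ to $M$ gives the upper bound in (4). Summing from $M$ to $M_+$ gives the lower bound.

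*The mean error.* Summing over the whole window gives
$$\sum_{M_-\le m<M_+}\log\frac{\overline{\mathcal D}_m}{\mathcal D(m,0)}=o(N^{1/3}).$$
Every term is nonnegative. Hence, for any fixed $\varsigma>0$, the average of $\overline{\mathcal D}_m-\mathcal D(m,0)$ over $M\le m\le M+\varsigma\sqrt N$ is $o(N^{-1/6})$. The function $\mathcal D(m,0)$ is nonincreasing in $m$. Letting $\varsigma\to0$, we conclude that
$$N^{1/6}(E_c-\mathcal D(M,0))\to\frac{E_c}{s_c}\,\mathbb E\,\mathcal U(z+\Sigma Z).$$

*The law.* Let $x^o$ be the advised estimate from $M-M'$ rows, and let $\tilde x$ be the estimate of Lemma 8 from all $M$ rows. With high probability,
$$\|x-\tilde x\|^2-\|x-x^o\|^2\le N^{-1/4}.$$
By the preceding limit and Lemma 6, the mean of the left side is at least $-o(N^{-1/6})$. The left side is therefore $o(N^{-1/6})$ in $L^1$. So $\|x-\tilde x\|^2$ has the limit law in (3). Also, by orthogonality, $\mathbb E\|\tilde x-\hat x\|^2=o(N^{-1/6})$.

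It remains to control the cross term $(x-\hat x,\tilde x-\hat x)$. Let $u$ be the unit direction of $\tilde x-\hat x$. Supplying a rounded value of $(x-\hat x,u)$ as advice lowers the mean-squared error by $\mathbb E(x-\hat x,u)^2+O(1/N)$. Lemma 8, with $n=N^{0.1}$, then gives
$$\mathbb E(x-\hat x,u)^2\le\mathcal D(M,0)-\mathcal D(M+M',0)+o(N^{-1/6})=o(N^{-1/6}).$$
By Cauchy–Schwarz, the cross term is $o(N^{-1/6})$ in $L^1$. Hence $\mathcal E_N$ and $\|x-\tilde x\|^2$ have the same rescaled limit. ∎

## V. The endpoint at small density

We first reduce (1) to a statement about a function of one variable. Let $X_0\sim\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$, and let $J(t)$ be the Fisher information of $X_0+\sqrt t\,Z$. Put
$$\epsilon'=\frac\epsilon{1-\epsilon},\qquad t=\epsilon'+\frac1{(1-\epsilon)s}.$$
The relation between Fisher information and estimation error [2] gives $a(s)=1-(t-\epsilon')J(t)$. Since $J'<0$,
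$$a'(s)=\frac{|J'(t)|}{(1-\epsilon)s^2}\,\big(\epsilon'-\mathcal K(t)\big),\qquad\mathcal K(t)=t+\frac{J(t)}{J'(t)}<t . \tag{25}$$
Thus (1) holds if $\mathcal K$ has a unique global maximum, which is positive and has negative second derivative. The maximal value is then $\epsilon_c'$.

*Proof of Proposition 2.* Put $v=1/t$, and let $A(v)=1-tJ(t)$ be the function $a$ for the prior of $X_0$. Then
$$\mathcal K=\frac{-A'}{1-A-vA'} .$$
Let $\Gamma$ be the distribution function with density $2\pi^{-1/2}\sqrt\zeta\,e^{-\zeta}$ on $(0,\infty)$. Let $S$ be a standard logistic variable, and put
$$\Lambda(v)=\log\frac{1-\rho}\rho+\frac12\log(1+v),\qquad\zeta=\frac{\Lambda(v)+S}v .$$
Write the observation $\sqrt v\,X_0+Z$ as $\sqrt{1+v}\,G$. Then $G$ is standard Gaussian given $X_0\ne0$, and the posterior odds of $X_0=0$ are $e^{\Lambda-vG^2/2}$. Since $\mathbb E[G^2;G^2/2<\zeta]=\Gamma(\zeta)$ for a standard Gaussian $G$,
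$$\frac{A(v)}\rho=\frac v{1+v}\big(1+v\,\mathbb E\,\Gamma(\zeta)\big).$$
With $\mathcal K_0(\zeta)=\zeta\Gamma'(\zeta)-\Gamma(\zeta)$, differentiation gives
$$-\frac{A'(v)}\rho=\frac v{1+v}\,\mathbb E\Big[\mathcal K_0(\zeta)-\frac{\Gamma'(\zeta)}{2(1+v)}\Big]-\frac{1+v\,\mathbb E\,\Gamma(\zeta)}{(1+v)^2}. \tag{26}$$

We have $\mathcal K_0'=\zeta\Gamma''$. So $\mathcal K_0$ rises from $0$ to a nondegenerate maximum at $\zeta=1/2$, and then decreases to $-1$.

Put $L=\log(1/\rho)$. The bound $\Gamma+|\mathcal K_0|\le C\min(1,\zeta_+^{3/2})$ gives $A+v|A'|=O(\rho L^{3/2})$ uniformly in $v$. Hence the denominator of $\mathcal K$ tends uniformly to $1$.

Set $v=Lw$. By (26), $\mathcal K/\rho\to\mathcal K_0(1/w)$ locally uniformly in $w\in(0,\infty)$, together with two derivatives. To justify differentiation, split each expectation with a smooth cutoff around $\zeta=0$. Away from zero the integrands are smooth. Near zero, the derivatives can be placed on the logistic density, where they are exponentially small in $L$.

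For very small or very large $w$, the variable $\zeta$ is respectively large or close to zero with probability tending to one. By (26), $\mathcal K/\rho$ then stays below $\mathcal K_0(1/2)/2$.

Thus, for small $\rho$, $\mathcal K$ has a unique nondegenerate global maximum. It is located at $v\sim2L$, and $\epsilon_c\sim\rho\,\mathcal K_0(1/2)$. Finally,
$$s_cE_c=A+\epsilon_c'\,v(1-A)\sim2\rho L\,\big[\Gamma(\tfrac12)+\mathcal K_0(\tfrac12)\big].$$
Evaluating the two constants proves the proposition. ∎

## VI. Discussion

### A. Finite-size effects

At a nondegenerate endpoint, halving the spread of the optimal error asymptotically requires a signal $64$ times longer. The correction (4) is strictly negative because $\mathcal W$ is strictly convex. Consequently, the replica formula per component cannot hold with a uniform error $o(N^{-2/3})$.

### B. The first-order side

We do not treat $b<0$. The random-field picture suggests that (3) persists there, with $\mathcal U(t)$ the global minimizer of $a_3u^4/4+a_1bu^2/2-tu$. Our decoder would stop at a metastable point, so the area argument would no longer be tight.

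### C. Other densities

We prove condition (1) only for small $\rho$. For other densities it is a condition on the explicit function $\mathcal K$. The numerical diagram of [1], with $\epsilon_c\approx7.5\cdot10^{-4}$ at $\rho=0.1$, is consistent with it.

### D. Computational complexity

Lemma 8 removes the advice by exhaustive search, so Theorem 1 makes no claim about efficient reconstruction. It remains open whether ordinary message passing attains the law (3) after about $N^{1/3}$ iterations.
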